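\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ball}{\mathbb{C}^{\kappa,\mu,\mu_0}}
\newcommand{\hol}[1]{[\![#1]\!]_\kappa}

\title[Viscosity property of path-dependent games]{State and Control Path-Dependent Zero-Sum Games: A Counterexample and a Short Proof of a Corrected Viscosity Theorem}
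\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit Moon's theorem that the value functionals of a state and control path-dependent stochastic zero-sum differential game with bounded Lipschitz coefficients are viscosity solutions, on H\"older balls, of the Hamilton--Jacobi--Isaacs equations. The theorem is false as stated: a running cost containing the running maximum of a control gives a smooth value that does not solve the equation. We give a short proof of a corrected theorem. It requires the coefficients and test functionals to be insensitive to changes of the control paths on short time intervals, which is automatic when only the state enters through its path. As in the original proof, extrema are taken over control paths too, and touching points lie strictly inside the uniform bound of the ball. Without the insensitivity, but assuming Skorohod continuity of the coefficients, we prove the viscosity inequalities up to an explicit defect, which the counterexample attains. The main simplification is to rescale the trajectory into the H\"older ball, so that no perturbed initial path and no exit time are needed.
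\end{abstract}

\maketitle

\section{Introduction}\label{s1}

Fleming and Souganidis \cite{FS} identified the lower and upper values of a Markovian stochastic zero-sum differential game with viscosity solutions of Hamilton--Jacobi--Isaacs (HJI) equations. Buckdahn and Li \cite{BL} extended this to costs defined by backward stochastic differential equations (BSDEs). They show that the values are deterministic, derive a dynamic programming principle, and then pass to the equation. We keep this order.

Games that depend on the path of the state are treated in weak formulation in \cite{PZ,PTZ} and in strong formulation in \cite{JW,Zhang,TZhou}. Tang and Zhou \cite{TZhou} obtain existence and uniqueness with test functionals that touch on the whole path space. For one player, Tang and Zhang \cite{TZ} test instead on compact H\"older balls whose radius $\mu$ tends to infinity. A diffusion started on the boundary of such a ball may leave it at once, so they perturb the initial path and localize with an exit time. Saporito \cite{Sap} allowed the coefficients to depend on the path of the control as well. Moon \cite{Moon} combined the last two settings. His main result \cite[Theorem 5.1]{Moon} asserts that, for bounded coefficients that are Lipschitz in the uniform metric, the lower and upper values are viscosity solutions of the state and control path-dependent HJI (PHJI) equations.

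That assertion is false, so we cannot prove it in its stated generality. Let the maximizer choose $v_s\in[0,1]$ and receive the running payoff $\sup_{r\le s}v_r-v_s$. A brief burst at level $1$, followed by $0$, earns almost $T-t$, and the value is exactly $T-t$. The PHJI equation sees only the current control and gives $-1=0$ at the zero history. Example \ref{ex} has the details.

We prove two replacements. Both use the notion of touching in Section \ref{s5}, where control paths are varied too, at points strictly inside the uniform bound of the ball.
\begin{itemize}
\item If the coefficients and test functionals \emph{ignore short bursts} of the controls (Definition \ref{d:burst}), then the values are viscosity solutions, with a rate in $\mu$ (Theorem \ref{t:main}). The condition is automatic when only the state enters through its path, and it allows distributed delays in the controls. It can be dropped neither for the coefficients nor for the test functionals.
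\item Assume only Moon's hypothesis and Skorohod continuity of the coefficients, a property that his argument takes for granted. Then the dynamic programming principle holds (Theorem \ref{t:dpp}), and the viscosity inequalities hold up to a defect that measures the effect of bursts (Proposition \ref{p:est}). The counterexample attains this defect.
\end{itemize}

The proof is shorter than the arguments on H\"older balls in \cite{TZ,Moon} because of one observation. If the initial path has H\"older constant at most $\mu$ and the new piece of trajectory has H\"older constant $R$, then the whole trajectory multiplied by $\mu/(\mu+R)$ has H\"older constant at most $\mu$ again. Multiplication moves it by $O(R/\mu)$. So the touching inequality extends to the trajectory itself with a small pathwise error. This replaces the perturbed initial path, the exit time and the exit probability estimate. Both viscosity inequalities then follow from one linear BSDE formula, without arguing by contradiction.

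The remaining ideas are borrowed. Paying for a constraint by the distance to it is the exact penalty principle \cite{Clarke}. The linear BSDE formula is used for the same purpose in \cite{Moon}. The pasting of nearly optimal strategies follows \cite{FS,BL}. The proof that the value is deterministic is the invariance argument of \cite{BL}, with a Bernoulli shift in place of Cameron--Martin shifts. Sampling a c\`adl\`ag process at its oscillation times is familiar from pathwise integration \cite{Kar}. No result of \cite{Moon} or \cite{TZ} is used.

Section \ref{s2} fixes notation and lists the standard tools. Section \ref{s3} describes the game and the assumptions, and Section \ref{s4} proves the dynamic programming principle. Section \ref{s5} contains the counterexample, the viscosity theorem and some open questions.

\section{Notation and Preliminaries}\label{s2}

Fix $T>0$, $\kappa\in(0,\frac12)$ and nonempty compact subsets $\mathrm U,\mathrm V$ of Euclidean spaces. As in \cite{Moon}, $A_t$ denotes a path on $[0,t]$ and $a_r$ its value at $r$. The flat extension $A_{t,h}$ continues $A_t$ by the constant $a_t$ up to time $t+h$. For $t\le s$ put $d_\infty(A_t,A'_s)=s-t+\|A_{t,s-t}-A'_s\|_\infty$. The H\"older ball $\ball$ consists of the paths $A_t$, $t\in[0,T]$, with
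\[
\hol{A_t}:=\sup_{0\le r<r'\le t}\frac{|a_{r'}-a_r|}{(r'-r)^\kappa}\le\mu,\qquad \|A_t\|_\infty\le\mu_0 .
\]

A \emph{history} at time $t$ is a triple
\[
\eta=(A_t,Z_t,W_t)\in\Theta_t:=C([0,t],\mathbb R^n)\times D([0,t],\mathrm U)\times D([0,t],\mathrm V)
\]
of a continuous state path and two c\`adl\`ag control paths. On $\Theta=\bigcup_t\Theta_t$, $d_\infty$ is the sum of the three distances. We obtain $\eta^{u,v}$ from $\eta$ by replacing the final values $z_t,w_t$ with $u\in\mathrm U$, $v\in\mathrm V$. For a path $u$ on $[t,T]$, the path $Z_t\otimes u$ equals $Z_t$ on $[0,t)$ and $u$ on $[t,T]$.

The \emph{Skorohod topology} of $\Theta_t$ is the uniform topology on the state path and the Skorohod topology on each control path. It is separable, and its Borel $\sigma$-field is generated by the evaluations \cite[Section 12]{Bil}.

\begin{definition}\label{d:burst}
Let $\varpi$ be nondecreasing with $\varpi(0+)=0$. A functional $g$ on $\Theta$ \emph{ignores short bursts}, with modulus $\varpi$, if $|g(\eta)-g(\eta')|\le\varpi(h)$ whenever $\eta,\eta'\in\Theta_s$ have the same state path and their control paths agree outside an interval $[r,r+h)\subset[0,s)$.
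\end{definition}

We use Dupire's derivatives \cite{Dup,CF}: $\partial_t$ is the right derivative along the flat extension of all three paths, and $\partial_x$ is the derivative in the endpoint of the state path.

\begin{definition}
A functional $\phi$ on $\Theta$ belongs to $\mathcal C^{1,2}_\kappa$ if it extends to c\`adl\`ag state paths so that:
\begin{enumerate}
\item[(i)] $\phi,\partial_t\phi,\partial_x\phi,\partial_{xx}\phi$ exist, are Borel at each time and are $d_\infty$-continuous;
\item[(ii)] $\phi(\eta^{u,v})=\phi(\eta)$ for all $\eta,u,v$ (\emph{predictable dependence});
\item[(iii)] the sum $|\phi|_{2,\kappa}$ of the suprema and $\kappa$-H\"older constants of these four functionals on $(\Theta,d_\infty)$ is finite.
\end{enumerate}
\end{definition}

Property (ii) passes to $\partial_x\phi$ and $\partial_{xx}\phi$, but in general not to $\partial_t\phi$.

Let $B$ be a $p$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. We use four standard facts.

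\smallskip\noindent
(F1) \emph{Functional It\^o formula} \cite[Theorem 3 and Section 6]{CF}. Let $\phi\in\mathcal C^{1,2}_\kappa$. Let $P_r$ be the history at time $r$ of a process $x$, which is a continuous semimartingale on $[t,T]$, and of two adapted c\`adl\`ag controls. Then on $[t,T]$
\[
\dd\phi(P_r)=\partial_t\phi(P_r)\dd r+\partial_x\phi(P_r)^\top\dd x_r+\tfrac12\Tr\big(\partial_{xx}\phi(P_r)\dd\langle x\rangle_r\big).
\]
(The local boundedness required in \cite{CF} follows from continuity, since the stopped paths of a c\`adl\`ag path form a relatively compact set for $d_\infty$.)

\smallskip\noindent
(F2) \emph{BSDEs} \cite[Section 2]{EPQ}. The equation $-\dd y_r=g(r,y_r,q_r)\dd r-q_r\dd B_r$ on $[t,s]$, $y_s=\xi$, with square-integrable data and $g$ Lipschitz in $(y,q)$, has a unique solution, and $y$ is nondecreasing in $\xi$. For two sets of data,
\[
|y_t-y'_t|^2\le C\,\E_t\Big[|\xi-\xi'|^2+\int_t^s|(g-g')(r,y'_r,q'_r)|^2\dd r\Big].
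\]
If $g=b_ry+qc_r+\varphi_r$ with $b,c$ bounded, then $y_t=\E_t[\Gamma_s\xi+\int_t^s\Gamma_r\varphi_r\dd r]$. Here $\dd\Gamma_r=\Gamma_r(b_r\dd r+c_r^\top\dd B_r)$ and $\Gamma_t=1$, so $\Gamma>0$ and $\E_t|\Gamma_r-1|^2\le C(r-t)$.

\smallskip\noindent
(F3) \emph{Moments.} For an It\^o process $x$ with bounded coefficients on $[t,t+h]$, put
\[
D=\sup_{t\le r\le t+h}|x_r-x_t|,\qquad R=\sup_{t\le r<r'\le t+h}\frac{|x_{r'}-x_r|}{(r'-r)^\kappa}.
\]
Then $\E_tD^k\le C_kh^{k/2}$ for $k>0$, and $\E_tR^2\le C$. These follow from the Burkholder--Davis--Gundy inequality and Kolmogorov's criterion \cite[Theorem I.2.1]{RY}.

\smallskip\noindent
(F4) The essential supremum or infimum of a family of random variables equals that of some countable subfamily \cite[Appendix A]{KS}.

\section{Problem Formulation}\label{s3}

The data are a drift $f(\eta)\in\mathbb R^n$, a diffusion coefficient $\sigma(\eta)\in\mathbb R^{n\times p}$, a running cost $l(\eta,y,q)$ with $(y,q)\in\mathbb R\times\mathbb R^{1\times p}$, and a terminal cost $m(A_T)$. By a \emph{coefficient} we mean $f$, $\sigma$ or one of the functionals $l(\cdot,y,q)$. The following is the hypothesis of \cite{Moon}.

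\begin{assumption}\label{A1}
The functions $f,\sigma,l,m$ are bounded and $L$-Lipschitz in all their arguments, paths being measured by $d_\infty$.
\end{assumption}

For $\eta=(A_t,Z_t,W_t)$ and $\eta'=(A'_t,Z'_t,W'_t)$ in $\Theta_t$, define
\begin{multline*}
\rho(\eta,\eta')=\|A_t-A'_t\|_\infty\\
+\sup\big|g\big(X_r,(Z_t\otimes u)_r,(W_t\otimes v)_r\big)-g\big(X_r,(Z'_t\otimes u)_r,(W'_t\otimes v)_r\big)\big|.
\end{multline*}
The supremum is over coefficients $g$, times $r\in[t,T]$, continuous paths $X_r$ and c\`adl\`ag paths $u,v$. This pseudometric does not depend on the final control values, and $\rho\le Cd_\infty$.

\begin{assumption}\label{A2}
For each $t$, $\rho(\eta',\eta)\to0$ as $\eta'\to\eta$ in the Skorohod topology of $\Theta_t$.
\end{assumption}

\begin{assumption}\label{A3}
The coefficients ignore short bursts, with a common modulus $\varpi$.
\end{assumption}

\begin{remark}\label{r:ass}
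(1) Assumption \ref{A2} holds if the coefficients are also uniformly Lipschitz for the Skorohod metric in the control paths: extend a time change of $[0,t]$ by the identity. In \cite[Remark 4.1]{Moon}, Skorohod continuity is inferred from continuity in the uniform norm, but the implication goes the other way. Some such condition is needed even to define the cost. For $\mathrm V=\{0,1\}$, every bounded function of the first jump time of $W_s$, measurable or not, satisfies Assumption \ref{A1}.

(2) Assumption \ref{A3} holds with $\varpi=0$ if the coefficients depend on the controls only through their current values. It holds with $\varpi(h)=Ch$ if they also depend, in a Lipschitz way, on finitely many integrals $\int_0^sk(s,r,z_r,w_r)\dd r$ with bounded kernels.
\end{remark}

\begin{lemma}\label{l:sep}
Assumptions \ref{A1} and \ref{A3} imply Assumption \ref{A2}.
\end{lemma}

\begin{proof}
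Fix $\eta\in\Theta_t$ and $\epsilon>0$. Choose $0=t_0<\dots<t_k=t$ such that $Z_t$ and $W_t$ oscillate by at most $\epsilon$ on each $[t_{i-1},t_i)$. Suppose each component of $\eta'$ is within $\theta$ of that of $\eta$, in the Skorohod metric for the controls. Then the control paths differ by at most $\epsilon+\theta$ on $[0,t)$, except on the intervals $[t_i-\theta,t_i+\theta)\cap[0,t)$. Overwrite $Z'_t,W'_t$ by $Z_t,W_t$ on these intervals, one at a time. This gives
\[
\rho(\eta,\eta')\le\theta+(k+1)\varpi(2\theta)+2L(\epsilon+\theta).
\]
Let $\theta\downarrow0$ and then $\epsilon\downarrow0$.
\end{proof}

Assumptions \ref{A1} and \ref{A2} are in force from now on. They make the coefficients Borel on each $\Theta_t$ and right-continuous along trajectories, so the equations below are well posed.

Let $\mathcal U[t,T]$ and $\mathcal V[t,T]$ be the sets of adapted c\`adl\`ag processes on $[t,T]$ with values in $\mathrm U$ and $\mathrm V$. Given $\eta\in\Theta_t$ and controls $u,v$, write $P_s=P_s^{u,v}=(X_s,(Z_t\otimes u)_s,(W_t\otimes v)_s)$, where
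\begin{align}
\dd x_s&=f(P_s)\dd s+\sigma(P_s)\dd B_s, & X_t&=A_t,\label{sde}\\
-\dd y_s&=l(P_s,y_s,q_s)\dd s-q_s\dd B_s, & y_T&=m(X_T).\label{bsde}
\end{align}
The cost is $J(\eta;u,v)=y_t$. The same definition applies to an $\mathcal F_t$-measurable initial history.

\begin{definition}
A \emph{strategy} $\alpha\in\mathcal A[t,T]$ is a map $\mathcal V[t,T]\to\mathcal U[t,T]$ with the following property. For each stopping time $\tau$ with values in $[t,T]$, if $v=v'$ on $[t,\tau)$ a.s., then $\alpha(v)=\alpha(v')$ on $[t,\tau)$ a.s. The set $\mathcal B[t,T]$ is defined with the players exchanged.
\end{definition}

For c\`adl\`ag controls, equality on $[t,\tau)$ is the same as the almost everywhere equality on $[t,\tau]$ used in \cite{Moon}. Strategies and costs are \emph{local}: inputs that agree on $E\in\mathcal F_t$ give outputs that agree on $E$. For strategies, take $\tau=T$ on $E$ and $\tau=t$ elsewhere. For costs, this follows from uniqueness.

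The lower and upper value functionals are
\[
\LL(\eta)=\essinf_{\alpha\in\mathcal A[t,T]}\esssup_{v\in\mathcal V[t,T]}J(\eta;\alpha(v),v),\qquad
\UU(\eta)=\esssup_{\beta\in\mathcal B[t,T]}\essinf_{u\in\mathcal U[t,T]}J(\eta;u,\beta(u)).
\]
Both equal $m(A_T)$ on $\Theta_T$. Exchange the players and replace $l,m$ by $-l(\cdot,-y,-q),-m$. The lower value of the new game is $-\UU$, and the assumptions are preserved. We therefore give all proofs for $\LL$ only.

\section{Dynamic Programming Principle}\label{s4}

In this section $C$ depends only on $T$, the dimensions and the constants in Assumption \ref{A1}.

\begin{lemma}\label{l:stab}
Under Assumptions \ref{A1} and \ref{A2}:
\begin{enumerate}
\item[(i)] $|J(\xi;u,v)-J(\eta;u,v)|\le C\rho(\xi,\eta)$ for all controls, all $\eta\in\Theta_t$ and all $\mathcal F_t$-measurable $\Theta_t$-valued $\xi$;
\item[(ii)] $\LL$ and $\UU$ are deterministic, bounded, and $C$-Lipschitz for $\rho$ on each $\Theta_t$.
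\end{enumerate}
\end{lemma}

\begin{proof}
(i) Along the two trajectories, each coefficient differs by at most $L\|X_r-X'_r\|_\infty+\rho(\xi,\eta)$. Doob's and Gronwall's inequalities give $\E_t\|X_T-X'_T\|_\infty^2\le C\rho(\xi,\eta)^2$. Now apply (F2).

(ii) Boundedness follows from that of $l$ and $m$, and the Lipschitz bound from (i). It remains to show that the $\mathcal F_t$-measurable variable $\LL(\eta)$ is constant when $t>0$.

All random objects are functionals of $B$, so we may work on $\mathbb R^{\mathbb Z}\times\Omega'$. The first factor carries the independent standard Gaussian coefficients of the L\'evy--Ciesielski expansion of $B$ on $[0,t]$, and the second carries $(B_r-B_t)_{r\ge t}$. Let $S$ shift the first factor and fix the second. It is invertible, and it preserves the measure, the increments of $B$ after $t$, and each $\mathcal F_r$ with $r\ge t$.

Composition with $S$ therefore permutes the controls. The rule $\alpha^S(v\circ S)=\alpha(v)\circ S$ permutes the strategies. By uniqueness, $J(\eta;u,v)\circ S=J(\eta;u\circ S,v\circ S)$. Hence $\LL(\eta)\circ S=\LL(\eta)$. A shift-invariant function of an i.i.d.\ sequence is a.s.\ constant.
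\end{proof}

Fix $\eta\in\Theta_t$ and $s\in(t,T]$. Let $\Pi^{u,v}[\xi]$ be the value at $t$ of the solution of \eqref{bsde} on $[t,s]$ with terminal value $\xi$, and put
\[
K(u,v)=\Pi^{u,v}\big[\LL(P^{u,v}_s)\big].
\]
This depends only on the controls on $[t,s)$. By uniqueness, the solution of \eqref{bsde} satisfies $y_s=J(P_s;u,v)$ and $J(\eta;u,v)=\Pi^{u,v}[y_s]$.

\begin{theorem}\label{t:dpp}
Under Assumptions \ref{A1} and \ref{A2},
\[
\LL(\eta)=\essinf_{\alpha\in\mathcal A[t,T]}\esssup_{v\in\mathcal V[t,T]}K(\alpha(v),v),
\]
and the symmetric identity holds for $\UU$.
\end{theorem}

\begin{proof}
We may assume $s<T$. Fix $\epsilon>0$. By Assumption \ref{A2} there is a $\rho$-dense sequence $(\eta_k)$ in $\Theta_s$. Let $k(\xi)$ be the least $k$ with $\rho(\xi,\eta_k)<\epsilon$. This index is Borel and does not depend on the final control values. By Lemma \ref{l:stab}, for all controls,
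\begin{equation}\label{cell}
\Big|\big(y_s-\LL(P_s)\big)-\big(J(\eta_k;u,v)-\LL(\eta_k)\big)\Big|\le C\epsilon\quad\text{on }\{k(P_s)=k\},
\end{equation}
where the controls in $J(\eta_k;\cdot)$ are restricted to $[s,T]$.

\emph{Part (i): the inequality $\le$.} By (F4), for each $k$ there are strategies $\alpha_{k,j}\in\mathcal A[s,T]$ and a partition $(E_{k,j})_j$ of the sample space into $\mathcal F_s$-events such that, for every $v$,
\[
J(\eta_k;\alpha_{k,j}(v),v)\le\LL(\eta_k)+\epsilon\quad\text{on }E_{k,j}.
\]
Given $\gamma\in\mathcal A[t,T]$, let $\alpha(v)=\gamma(v)$ on $[t,s)$. On $[s,T]$, let $\alpha(v)=\alpha_{k,j}(v|_{[s,T]})$ on the event $\{k(P_s^{\gamma(v),v})=k\}\cap E_{k,j}$.

This is a strategy. Indeed, let $v=v'$ on $[t,\tau)$. Then $\gamma(v)=\gamma(v')$ there. On $\{\tau>s\}$ the two plays coincide before $s$, so they select the same $(k,j)$. Finally, $\alpha_{k,j}$ gives the same output on $[s,\tau\vee s)$.

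By \eqref{cell} and locality, the play $(\alpha(v),v)$ has $y_s\le\LL(P_s)+C\epsilon$. By (F2), $J(\eta;\alpha(v),v)\le K(\gamma(v),v)+C\epsilon$. Take the essential supremum over $v$, then the essential infimum over $\gamma$, and let $\epsilon\downarrow0$.

\emph{Part (ii): the inequality $\ge$.} Fix $\alpha\in\mathcal A[t,T]$ and $v\in\mathcal V[t,T]$. For $v'\in\mathcal V[s,T]$, let $v\oplus v'$ equal $v$ before $s$ and $v'$ from $s$ on. Then $\alpha'(v')=\alpha(v\oplus v')|_{[s,T]}$ defines a strategy in $\mathcal A[s,T]$. By (F4), for each $k$ there are controls $v_{k,j}\in\mathcal V[s,T]$ and an $\mathcal F_s$-partition $(E_{k,j})_j$ with
\[
J(\eta_k;\alpha'(v_{k,j}),v_{k,j})\ge\LL(\eta_k)-\epsilon\quad\text{on }E_{k,j}.
\]
Let $v'=v_{k,j}$ on $\{k(P_s^{\alpha(v),v})=k\}\cap E_{k,j}$, and let $\tilde v=v\oplus v'$. The play $(\alpha(\tilde v),\tilde v)$ coincides with $(\alpha(v),v)$ before $s$. By \eqref{cell} and locality, it has $y_s\ge\LL(P_s)-C\epsilon$. Hence $J(\eta;\alpha(\tilde v),\tilde v)\ge K(\alpha(v),v)-C\epsilon$. Take the essential supremum over $v$, then the essential infimum over $\alpha$, and let $\epsilon\downarrow0$.
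\end{proof}

\begin{lemma}\label{l:cont}
Under Assumptions \ref{A1} and \ref{A3}, $\LL$ and $\UU$ are uniformly continuous on $(\Theta,d_\infty)$.
\end{lemma}

\begin{proof}
Let $\bar\eta$ be the flat extension of $\eta\in\Theta_t$ to time $s=t+h$. For any controls, the control paths of $P_s$ and $\bar\eta$ differ before $s$ only on $[t,s)$. So $\rho(P_s,\bar\eta)\le D+\varpi(h)$, with $D$ as in (F3). Since $l$ is bounded,
\[
|K(u,v)-\LL(\bar\eta)|\le Ch+C\,\E_t\rho(P_s,\bar\eta)\le C\big(\sqrt h+\varpi(h)\big).
\]
By Theorem \ref{t:dpp}, $|\LL(\eta)-\LL(\bar\eta)|$ obeys the same bound. Histories at equal times are handled by Lemma \ref{l:stab}(ii).
\end{proof}

\section{Path-Dependent Hamilton--Jacobi--Isaacs Equations and Viscosity Solutions}\label{s5}

For $\phi\in\mathcal C^{1,2}_\kappa$ define a functional on histories by
\[
F_\phi=\partial_t\phi+\langle f,\partial_x\phi\rangle+\tfrac12\Tr(\sigma\sigma^\top\partial_{xx}\phi)+l(\,\cdot\,,\phi,\partial_x\phi^\top\sigma).
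\]
By predictable dependence, the Hamiltonians of \cite{Moon} are
\[
\HH^-[\phi](\eta)=\sup_{v\in\mathrm V}\inf_{u\in\mathrm U}F_\phi(\eta^{u,v}),\qquad
\HH^+[\phi](\eta)=\inf_{u\in\mathrm U}\sup_{v\in\mathrm V}F_\phi(\eta^{u,v}).
\]
The lower and upper PHJI equations are $\HH^-[\mathbb G]=0$ and $\HH^+[\mathbb G]=0$ for $t<T$, with $\mathbb G=m$ on $\Theta_T$.

Let $\eta=(A_t,Z_t,W_t)$ with $A_t\in\ball$. We say that $\phi$ \emph{touches $\mathbb G$ from above at $\eta$ in $\ball$} if $\phi(\eta)=\mathbb G(\eta)$ and $\mathbb G\le\phi$ at every history at a time $s\ge t$ whose state path lies in $\ball$ and whose control paths agree with $Z_t,W_t$ on $[0,t)$. Touching from below is defined by $\mathbb G\ge\phi$.

\begin{definition}\label{d:visc}
A $d_\infty$-continuous functional $\mathbb G$ with $\mathbb G\le m$ on $\Theta_T$ is a \emph{viscosity sub-solution} of the lower equation if the following holds for all $\mu_0,\delta>0$. Along a sequence $\mu\to\infty$, let $\phi_\mu\in\mathcal C^{1,2}_\kappa$ touch $\mathbb G$ from above at $\eta_\mu$ in $\ball$, where
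\begin{enumerate}
\item[(a)] each $\eta_\mu$ has time at most $T-\delta$ and state path of norm at most $\mu_0-\delta$;
\item[(b)] $\sup_\mu|\phi_\mu|_{2,\kappa}<\infty$;
\item[(c)] $\phi_\mu,\partial_t\phi_\mu,\partial_x\phi_\mu,\partial_{xx}\phi_\mu$ ignore short bursts, with a modulus independent of $\mu$.
\end{enumerate}
Then $\liminf_{\mu\to\infty}\HH^-[\phi_\mu](\eta_\mu)\ge0$.

For a \emph{super-solution}, require $\mathbb G\ge m$ on $\Theta_T$, touch from below, and conclude $\limsup_{\mu\to\infty}\HH^-[\phi_\mu](\eta_\mu)\le0$. A \emph{viscosity solution} is both. For the upper equation use $\HH^+$.
\end{definition}

Definition 5.1 of \cite{Moon} is written for a single $\phi$ and $\eta$, which is the case of a constant family. Remark \ref{r:def} discusses the other differences. The following counterexample does not depend on them.

\begin{example}\label{ex}
Take $\mathrm V=[0,1]$, $f=0$, $\sigma=0$, $m=0$ and
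\[
l(A_s,Z_s,W_s)=\sup_{r\le s}w_r-w_s\in[0,1].
\]
This functional is unchanged by flat extension, and it is $2$-Lipschitz for both the uniform and the Skorohod metric. So Assumptions \ref{A1} and \ref{A2} hold.

From any history at time $t<T$ we have $J\le T-t$, and the control $v=\mathbf 1_{[t,t+\epsilon)}$ gives $J\ge T-t-\epsilon$. Hence $\LL=\UU=T-t$. The test functional $\phi=T-t$ coincides with the value, so it touches from above everywhere, however the extremum is taken. At a history with $A_t=0$ and $W_t=0$ we have $l(\eta^{u,v})=v-v=0$ for all $u,v$. Thus
\[
\HH^-[\phi](\eta)=\HH^+[\phi](\eta)=-1 ,
\]
and neither value is a sub-solution. This disproves \cite[Theorem 5.1]{Moon}.
\end{example}

The proof in \cite{Moon} fails when it passes to the limit. There the control history at a time $r$ near $t$ is in effect replaced by that of $\eta^{u_r,v_r}$. Their distance involves the oscillation of the controls on $[t,r]$, which need not be small. The corrected statement is as follows.

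\begin{theorem}\label{t:main}
Under Assumptions \ref{A1} and \ref{A3}, $\LL$ and $\UU$ are viscosity solutions of the lower and upper PHJI equations, respectively, in the sense of Definition \ref{d:visc}. For large $\mu$, the Hamiltonians in that definition miss the required sign by at most
\[
C\big(\mu^{-\kappa^2/4}+\varpi(\mu^{-\kappa/2})\big),
\]
where $\varpi$ is a common modulus for Assumption \ref{A3} and (c), and $C$ does not depend on $\mu$.
\end{theorem}

We deduce it from an estimate that needs neither Assumption \ref{A3} nor (c). Define the \emph{defect}
\[
\Delta_\phi(t,h)=\sup|F_\phi(\xi)-F_\phi(\xi')|,
\]
where the supremum is over $r\in[t,t+h)$ and $\xi,\xi'\in\Theta_r$ that have the same state path and whose control paths agree outside $[t,r)$.

\begin{proposition}\label{p:est}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $\phi\in\mathcal C^{1,2}_\kappa$ with $|\phi|_{2,\kappa}\le N$. Let $\eta\in\Theta_t$ with $\|A_t\|_\infty\le\mu_0-\delta$, where $\delta>0$, and let $0<h\le\min\{1,T-t\}$. Put
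\[
e=\Delta_\phi(t,h)+C\big(h^{\kappa/2}+\mu^{-\kappa}/h\big),
\]
for a suitable $C$ depending only on the constants of Section \ref{s4} and on $\kappa,N,\mu_0,\delta$. If $\phi$ touches $\LL$ from above at $\eta$ in $\ball$, then $\HH^-[\phi](\eta)\ge-e$. If it touches from below, then $\HH^-[\phi](\eta)\le e$. The same holds for $\UU$ and $\HH^+$.
\end{proposition}

\begin{proof}
Put $s=t+h$, $\psi=\LL-\phi$, $G(u,v)=F_\phi(\eta^{u,v})$ and $H=\HH^-[\phi](\eta)=\max_v\min_uG(u,v)$. By Assumption \ref{A1}, $F_\phi$ is bounded and $\kappa$-H\"older. By Lemma \ref{l:stab}, $\psi$ is bounded, and it is $\kappa$-H\"older in the state path at each fixed time. All these constants are at most $C$.

In Steps 1 and 2 the controls $u,v$ are arbitrary, and $D,R$ are as in (F3).

\emph{Step 1: rescaling.} Suppose $\phi$ touches from above. Splitting an increment at time $t$ shows that $\hol{X_s}\le\mu+R$. If $D\le\delta$, then also $\|X_s\|_\infty\le\mu_0$. In that case
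\[
\tilde X_s:=\frac{\mu}{\mu+R}\,X_s\in\ball,\qquad\|\tilde X_s-X_s\|_\infty\le\frac{\mu_0R}{\mu}.
\]
Replacing $X_s$ by $\tilde X_s$ in $P_s$ gives a history at which $\psi\le0$. So $\psi(P_s)\le C(R/\mu)^\kappa$ when $D\le\delta$. Since $\psi$ is bounded, in all cases
\begin{equation}\label{scale}
\psi(P_s)\le C(R/\mu)^\kappa+C(D/\delta)^4 .
\end{equation}
If $\phi$ touches from below, the same bound holds for $-\psi(P_s)$.

\emph{Step 2: expansion.} Let $(y,q)$ be the solution on $[t,s]$ that defines $K(u,v)$. Put $\bar y_r=y_r-\phi(P_r)$ and $\bar q_r=q_r-(\partial_x\phi^\top\sigma)(P_r)$. By (F1) and the Lipschitz property of $l$,
\[
-\dd\bar y_r=\big(b_r\bar y_r+\bar q_rc_r+F_\phi(P_r)\big)\dd r-\bar q_r\dd B_r,\qquad\bar y_s=\psi(P_s),
\]
with $|b|,|c|\le L$. Predictable dependence gives $\phi(P_t)=\phi(\eta)=\LL(\eta)$. So, by (F2),
\begin{equation}\label{lin}
K(u,v)-\LL(\eta)=\E_t\Big[\Gamma_s\psi(P_s)+\int_t^s\Gamma_rF_\phi(P_r)\dd r\Big].
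\end{equation}

To compare $F_\phi(P_r)$ with $G(u_r,v_r)$, first replace the state path in $P_r$ by $A_{t,r-t}$. Then replace the controls on $[t,r)$ by the constants $u_r,v_r$. The result is the flat extension of $\eta^{u_r,v_r}$ to time $r$. Hence
\[
|F_\phi(P_r)-G(u_r,v_r)|\le CD^\kappa+\Delta_\phi(t,h)+Ch^\kappa,\qquad t\le r<s .
\]
Replacing $\Gamma_r$ by $1$ in the integral in \eqref{lin} costs at most $Ch^{3/2}$. By (F3) and the Cauchy--Schwarz inequality, $\Gamma_s$ times the right side of \eqref{scale} has conditional expectation at most $C(\mu^{-\kappa}+h^2)$. Altogether,
\begin{align}
K(u,v)-\LL(\eta)&\le\E_t\int_t^sG(u_r,v_r)\dd r+he &&\text{if $\phi$ touches from above},\label{up}\\
K(u,v)-\LL(\eta)&\ge\E_t\int_t^sG(u_r,v_r)\dd r-he &&\text{if $\phi$ touches from below}.\label{down}
\end{align}

\emph{Step 3: touching from below.} Choose $v^*\in\mathrm V$ with $G(\cdot,v^*)\ge H$, and use it as a constant control. Theorem \ref{t:dpp} and \eqref{down} give
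\[
0\ge\essinf_\alpha K(\alpha(v^*),v^*)-\LL(\eta)\ge h(H-e).
\]
Thus $H\le e$.

\emph{Step 4: touching from above.} The minimizer needs a c\`adl\`ag response, so he will update his control only when the opponent has moved appreciably.

Fix $\epsilon>0$. Choose $\theta>0$ with $|G(u,v)-G(u,v')|\le\epsilon$ whenever $|v-v'|\le2\theta$, and take a finite $\theta$-net of $\mathrm V$. For each net point $v^i$ fix a minimizer $u^i$ of $G(\cdot,v^i)$. Put $\pi(v)=u^i$ for the first $i$ with $|v-v^i|\le\theta$. Then $\pi$ is Borel, and $G(\pi(v),v')\le H+\epsilon$ whenever $|v'-v|\le\theta$.

For $v\in\mathcal V[t,T]$ set $\tau_0=t$ and
\[
\tau_{i+1}=T\wedge\inf\{r>\tau_i:|v_r-v_{\tau_i}|>\theta\},\qquad
\gamma(v)_r=\pi(v_{\tau_i})\quad\text{for }r\in[\tau_i,\tau_{i+1}).
\]
Since $v$ is c\`adl\`ag, these stopping times increase strictly until they reach $T$, which happens after finitely many steps. So $\gamma(v)$, extended continuously at $T$, is adapted and c\`adl\`ag. Its restriction to any $[t,\tau)$ is determined by that of $v$. Thus $\gamma\in\mathcal A[t,T]$, and $G(\gamma(v)_r,v_r)\le H+\epsilon$ for all $r<T$. Theorem \ref{t:dpp} and \eqref{up} give
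\[
0\le\esssup_vK(\gamma(v),v)-\LL(\eta)\le h(H+\epsilon+e).
\]
Letting $\epsilon\downarrow0$ yields $H\ge-e$.

The symmetry of Section \ref{s3} sends $F_\phi$ to $-F_\phi$ when $\phi$ is replaced by $-\phi$. This gives the claims for $\UU$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Assumption \ref{A2} holds by Lemma \ref{l:sep}. The values are continuous by Lemma \ref{l:cont}, and they equal $m$ on $\Theta_T$. Consider a family as in Definition \ref{d:visc}. The coefficients, the $\phi_\mu$ and their derivatives are uniformly bounded and ignore short bursts, and $l$ is Lipschitz in $(y,q)$. Hence $\Delta_{\phi_\mu}(t,h)\le C\varpi(h)$ for all $t$ and $h$. Apply Proposition \ref{p:est} with $h=\mu^{-\kappa/2}$, which is at most $\min\{1,\delta\}$ for large $\mu$.
\end{proof}

\begin{remark}
(1) In Example \ref{ex}, $\Delta_\phi(t,h)=1$ and $\HH^-[\phi](\eta)=-1$. With $h=\mu^{-\kappa/2}$ and $\mu\to\infty$, the bound in Proposition \ref{p:est} is attained. So the defect cannot be removed, or multiplied by a constant smaller than $1$.

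(2) Suppose the coefficients depend on the controls only through their current values. Then the values are functionals of $A_t$ alone, Assumption \ref{A3} is automatic, and so is (c) for test functionals of $A_t$. In this case Theorem \ref{t:main} needs only Assumption \ref{A1}.
\end{remark}

\begin{remark}\label{r:def}
Definition \ref{d:visc} is more restrictive than the printed definition in \cite{Moon} in three ways. The first two are used in the proof given there, and the third is new. None can be dropped, even under Assumption \ref{A3}. Data not mentioned below are zero.

(1) \emph{Control paths must be varied in the extremum.} Let $\mathrm V=[0,1]$ and $\phi=\int_0^sw_r\dd r$. With the control path frozen at $0$, $\phi$ coincides with $\LL=0$. Yet $\HH^-[\phi]=1$.

(2) \emph{The touching point must satisfy $\|A_t\|_\infty<\mu_0$.} Let $n=p=1$, $\sigma=1$, $\mu_0=1$ and $\phi=\cos a_s-\cos1$. Then $\phi$ touches $\LL=0$ from above at the constant path $1$, where $\HH^-[\phi]=-\frac12\cos1<0$.

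(3) \emph{Condition (c) is needed.} Let $\mathrm V=\{-1,1\}$ and $l=-M$, where $M=\max_{r\le s}|\int_0^rw_{r'}\dd r'|$. Rapid switching keeps $M$ almost constant, so $\LL=-(T-s)M$. Let $\tau$ be the largest $r\le s$ such that $w$ is constant on $[0,r)$, and put $\phi=-(T-s)\tau$. Then
\[
\partial_t\phi=\tau-(T-s)\mathbf 1_{\{w\text{ is constant on }[0,s]\}} .
\]
Since $\mathrm V$ is discrete, $\phi\in\mathcal C^{1,2}_\kappa$. Since $\tau\le M$, $\phi$ touches $\LL$ from above at time $0$. There $\HH^-[\phi]=-T$.
\end{remark}

Several questions remain. We have not addressed uniqueness in the sense of Definition \ref{d:visc}; for state path-dependent games and a different notion of solution, see \cite{TZhou}. We do not claim that Assumption \ref{A3} is necessary for each individual game. When it fails, an exact equation would have to account for instantaneous changes of the control history. Finally, pointwise delays such as $u_{s-r}$ are discontinuous under flat extension, so they already fall outside Assumption \ref{A1} and need a separate treatment.

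\end{document}
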